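# Minimax Optimal Online Density Estimation for Arbitrary Exponential Families in Nonstationary Environments

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online density estimation under log-loss against exponential-family sources with $C$ stationary segments in $T$ rounds. The $O(C\log T)$ bound of Gokcesu and Kozat requires a curvature condition, and its coefficient grows without limit with the size of the observations. We remove both restrictions. Consider any $d$-dimensional exponential family with any parameter set, and let $\Gamma$ be the integral of the upper envelope of its densities. If $\Gamma=\infty$, every estimator has infinite worst-case regret. Otherwise, we give an estimator that knows neither $T$ nor $C$ and, on every sequence of length $T\ge Cd$, has regret at most**

$$Cd\log\frac{T}{Cd}+(C-1)\log\frac TC+C\Big\lceil\frac d2\Big\rceil\log\Gamma+13Cd+2\log\log_2\frac{8T}{Cd}.$$

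**A lower bound for the worst family matches the first three terms up to $O(Cd)$, with $\lfloor d/2\rfloor$ in place of $\lceil d/2\rceil$. In particular, a real parameter can cost twice the classical $\frac12\log T$, but never more. Against parameters in a compact subset of the interior of the natural parameter space, the same estimator attains Merhav's classical coefficient.**

***Index Terms*—Density estimation, exponential family, online learning, minimax regret, Helly's theorem.**

## I. Introduction

### A. Preliminaries

We consider the problem of assigning a density to each observation of a time series before it is revealed. This is the first stage of the anomaly detector of Gokcesu and Kozat [1], whose second stage compares the assigned density with a threshold. The benchmark is the best exponential-family source whose natural parameter is constant on each of $C$ unknown segments.

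The main result of [1] (Theorem 3 and Corollary 2) bounds the regret by

$$C\left(\Big(2+\frac DH\Big)\log\frac TC+1+\frac DH+\log N\right).\tag{1}$$

Here $H$ is a lower bound on the eigenvalues of the covariance of the sufficient statistic, $D$ bounds a weighted average of its squared prediction errors, and $N$ is the number of candidate values of $H$.

The covariance has trace at least $dH$, so in every round some observation has squared error at least $dH$. The worst-case coefficient in (1) is therefore at least $d+2$. It is infinite whenever the sufficient statistic is unbounded. Remark 5 of [1] suggests that a distribution-dependent factor similar to $D/H$ should also appear in the lower bound.

We show that the coefficient $d+1$ is achievable whenever finite worst-case regret is possible at all, and that no smaller coefficient has this property.

### B. Prior Art and Comparisons

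For finite alphabets, Merhav [2] proved a lower bound with leading term $(Cd/2+C-1)\log T$. Shamir and Merhav [4] attained it by refining the mixtures of Willems [3]. Related switching mixtures appear in [5], and [6]–[8] reduce their computational cost. These methods inherit the regret of a stationary estimator, so they require a stationary bound for the family at hand.

The stationary minimax regret is the logarithm of the Shtarkov integral [9]. It equals $\frac d2\log T+O(1)$ under regularity conditions, typically for compact sets in the interior of the parameter space [10], [11]. Mourtada [12] treats arbitrary parameter sets for the Gaussian location family. The general bounds of [15], [16] require uniform covers of the log-densities or bounded loss differences.

The closest work on unrestricted exponential families is that of Grünwald and Harremoës [13]. They characterize finiteness of the regret for one-dimensional left-truncated families. They also give a family with finite regret and infinite Jeffreys integral, for which the classical expansion fails. Their results do not give a growth rate in that case. For general memoryless classes on countable alphabets, a summable envelope is equivalent to finite regret, but the regret may grow polynomially [14]. In fixed-design logistic regression, where observations are not identically distributed, the design can make the regret exceed the classical value [17].

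To our knowledge, a logarithmic bound for all exponential families with integrable envelope has not appeared before, even for $C=1$.

Our proofs borrow several tools. The fact that $d$ constraints determine the optimum of a feasible convex program underlies the fractional Helly theorem [18] and the scenario approach [19], and is a form of sample compression [20]. The dependence on $\Gamma$ uses the sampling method of Clarkson and Shor [21] and Seidel's vertex count [22]. Our hard families, like the example in [13], combine an atom with a very heavy tail.

### C. Contributions

1. We replace (1) by a bound with leading coefficient $d+1$ and explicit absolute constants. It holds on every sequence, with no curvature, moment, compactness or convexity assumption.
2. We prove a lower bound that matches it simultaneously in $T$, $C$, $d$ and $\Gamma$. The resulting bounds on the worst-family minimax regret differ by $O(Cd)$ for even $d$, and by a further $C\log\Gamma$ for odd $d$.
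3. In each dimension, we give one fixed family whose minimax coefficient is $Cd+C-1$. Merhav's coefficient is thus unattainable for general exponential families.
4. We prove a regret lower bound with Merhav's coefficient for every minimal family whose parameter set has an interior point, on any alphabet. This supplies the extension left open in Remark 5 of [1].

These results concern regret. Our estimator is explicit, but we do not claim that it is computationally efficient.

### D. Organization

Section II fixes the notation. Sections III and IV construct the stationary estimators, and Section V proves the main theorem. Section VI gives the lower bounds, and Section VII concludes.

## II. Problem Description

Let $(\mathcal X,\nu)$ be a nonzero $\sigma$-finite measure space. Let $z=\mathcal T(x)\in\mathbb R^d$ be a measurable statistic, with $d\ge1$. Define

$$A(\alpha)=\log\int e^{-\langle\alpha,z\rangle}d\nu,\qquad f_\alpha(x)=e^{-\langle\alpha,z\rangle-A(\alpha)}.$$

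The function $A$ is convex and lower semicontinuous. The natural parameter space is $\Theta=\{A<\infty\}$, and $P_\alpha$ denotes the distribution with density $f_\alpha$. Any carrier density is absorbed into $\nu$. Logarithms are natural unless marked otherwise.

The feasible set $S$ is an arbitrary nonempty subset of $\Theta$. Its envelope and envelope integral are

$$F(x)=\sup_{\alpha\in S}f_\alpha(x),\qquad \Gamma=\int F\,d\nu\ \ge 1.$$

The envelope is lower semicontinuous in $z$, hence measurable.

At time $t$, the estimator declares a probability density $\hat f_t$ based on $x_{1:t-1}$. Its regret against $\alpha_1,\dots,\alpha_T$ is

$$R_T=\sum_{t=1}^T\log\frac{f_{\alpha_t}(x_t)}{\hat f_t(x_t)}.$$

The minimax regret $R^*_{T,C}$ is the infimum over estimators of the supremum of $R_T$. The supremum runs over all observation sequences and all parameter sequences in $S$ with at most $C$ constant segments. We write

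$$\Psi(T,C)=Cd\log\frac{T}{Cd}+(C-1)\log\frac TC.$$

Suppose an estimator with joint density $p$ has finite worst-case regret $R$. Integrating $\prod_tf_\alpha(x_t)\le e^Rp(x_{1:T})$ over $x_{2:T}$ gives $F\le e^R\hat f_1$, so $\Gamma\le e^R$. Thus $\Gamma<\infty$ is necessary for finite worst-case regret. It is the only assumption in Sections III–V, where we remove the null set $\{F=\infty\}$ from $\mathcal X$.

## III. Stationary Density Estimator

We first extend the feasible densities to a family that is log-concave in its parameter and has the same envelope. For $\theta\in\mathbb R^d$, set

$$\tilde A(\theta)=\max\Big\{A(\theta),\ \sup_x\big[-\langle\theta,\mathcal T(x)\rangle-\log F(x)\big]\Big\},\qquad g_\theta(x)=e^{-\langle\theta,z\rangle-\tilde A(\theta)},$$

with $e^{-\infty}=0$. The function $\tilde A$ is convex and lower semicontinuous, and

$$g_\theta\le F,\qquad \int g_\theta\,d\nu\le1,\qquad g_\alpha=f_\alpha\ \text{ for }\alpha\in S.\tag{2}$$

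We complete $g_\theta$ to the probability density $\bar g_\theta=g_\theta+(1-\int g_\theta\, d\nu)F/\Gamma$, which satisfies $g_\theta\le\bar g_\theta\le2F$.

A *marked sample* is a pair $y=(x,u)$ with $0<u\le F(x)$. Let $\mu$ be the product of $\nu$ and Lebesgue measure on these pairs. Its total mass is $\Gamma$. Each marked sample defines a closed convex set

$$\mathcal K(y)=\{\theta\in\mathbb R^d: g_\theta(x)\ge u\}.$$

Let $\mathcal W$ be the set of $d$-tuples $\mathbf y=(y_1,\dots,y_d)$ for which $\bigcap_l\mathcal K(y_l)$ is nonempty. For $\mathbf y\in\mathcal W$, let $\theta(\mathbf y)$ be the point of least norm in this intersection. Put $V=\mu^d(\mathcal W)$. The tuples whose sets all contain a fixed $\alpha\in S$ have measure one, so $1\le V\le\Gamma^d$.

**Algorithm 1: Stationary Density Estimator.** Given $\epsilon\in(0,1/2]$, predict with the conditional densities of the following process.

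1. Draw a hidden tuple $\mathbf y$ from $\mu^d$ restricted to $\mathcal W$ and normalized by $V$.
2. In each round in which some entry of $\mathbf y$ is unused, emit with probability $\epsilon$ the $x$-component of the first unused entry.
3. In all other cases, emit a fresh sample from $\bar g_{\theta(\mathbf y)}$.

The estimator itself is deterministic. We use the following version of the joint density:

$$q_\epsilon(x_{1:n})=\frac1V\sum_{J}\pi_n(J)\int \mathbb 1_{\mathcal W}(\mathbf y)\prod_{i\le n,\ i\notin J}\bar g_{\theta(\mathbf y)}(x_i)\;du_1\cdots du_k\,\mu(dy_{k+1})\cdots\mu(dy_d).\tag{3}$$

The sum runs over $J=\{j_1<\dots<j_k\}\subseteq\{1,\dots,n\}$ with $0\le k\le d$, and $y_l=(x_{j_l},u_l)$ for $l\le k$. The weights are

$$\pi_n(J)=\begin{cases}\epsilon^k(1-\epsilon)^{n-k},&k<d,\\ \epsilon^d(1-\epsilon)^{j_d-d},&k=d.\end{cases}$$

Every term of (3) is finite. When $|J|<d$, we have $\pi_{n+1}(J)+\pi_{n+1}(J\cup\{n+1\})=\pi_n(J)$. When $|J|=d$, we have $\pi_{n+1}(J)=\pi_n(J)$. Tonelli's theorem therefore gives $\int q_\epsilon(x_{1:n+1})\nu(dx_{n+1})=q_\epsilon(x_{1:n})$ at every $x_{1:n}$.

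**Theorem 1:** For every $n\ge1$, every sequence $x_{1:n}$ and every $\alpha\in S$,

$$\log\frac{\prod_{i=1}^nf_\alpha(x_i)}{q_\epsilon(x_{1:n})}\le \log V+d\log\frac1\epsilon+2n\epsilon.\tag{4}$$

Moreover,

$$\log V\le\min\big\{d\log\Gamma,\ \lceil d/2\rceil\log\Gamma+7d\big\}.\tag{5}$$

With $\epsilon$ of order $d/n$, the regret is $d\log(n/d)$ plus a term independent of both $n$ and the observations.

*Proof of Theorem 1:* See Appendix A. ■

*Remark 1:* Integrating inequality (11) of the proof gives, for $n\ge d$,

$$\int\sup_{\alpha\in S}\prod_{i=1}^nf_\alpha(x_i)\,d\nu^n\le\binom nd V\le\binom nd\Gamma^d.$$

The family of [13] with infinite Jeffreys integral has $d=1$ and $\Gamma\le2$. Its minimax regret is therefore at most $\log(2n)$.

## IV. Universal Density Estimator

Parameters away from the boundary of $\Theta$ can be learned at half the cost in Theorem 1. We retain that advantage by adding an ordinary Bayes mixture. Let $\varphi$ be the probability density proportional to $e^{-\|\theta\|^2}$ on $\operatorname{int}\Theta$, and put

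$$b(x_{1:n})=\int\varphi(\theta)\prod_{i=1}^nf_\theta(x_i)\,d\theta.$$

This integral is finite for every sequence, because $A$ has an affine minorant. If $\operatorname{int}\Theta$ is empty, put $b=q_\epsilon$.

**Algorithm 2: Universal Density Estimator.** Predict with the conditional densities of $m_\epsilon=(q_\epsilon+b)/2$.

**Theorem 2:** Algorithm 2 satisfies (4) with an additional $\log2$ on the right. Furthermore, for every compact $Q\subset\operatorname{int}\Theta$ there is a constant $c_Q$ such that

$$\log\frac{\prod_{i=1}^nf_\alpha(x_i)}{m_\epsilon(x_{1:n})}\le\frac d2\log n+c_Q\tag{6}$$

for all $\epsilon$, $n$, $x_{1:n}$ and $\alpha\in Q$.

The estimator does not need to know $Q$. Inequality (6) follows from a standard variational argument, used for example in [23].

*Proof of Theorem 2:* See Appendix B. ■

## V. Nonstationary Density Estimator

As in [1], [3], we start a copy of the stationary estimator in every round and mix the copies. We use constant restart probabilities as in [5], and tie them to $\epsilon$. A single outer mixture then handles both $T$ and $C$. For $j\ge1$, let $\epsilon_j=2^{-j}$ and $\delta_j=\epsilon_j/d$.

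**Algorithm 3: Nonstationary Density Estimator.** Start with $v^1_{j,1}=1/(j(j+1))$ for all $j\ge1$. In round $t$:

1. Declare
$$\hat f_t(x)=\frac{\sum_j\sum_{\tau\le t}v^\tau_{j,t}\,m_{\epsilon_j}(x\mid x_{\tau:t-1})}{\sum_j\sum_{\tau\le t}v^\tau_{j,t}}.$$
2. Observe $x_t$ and set $\tilde v_j^\tau=v^\tau_{j,t}\,m_{\epsilon_j}(x_t\mid x_{\tau:t-1})$.
3. Set $v^\tau_{j,t+1}=(1-\delta_j)\tilde v^\tau_j$ for $\tau\le t$, and $v^{t+1}_{j,t+1}=\delta_j\sum_{\tau\le t}\tilde v^\tau_j$.

The sums are finite because, for a fixed sequence, (3) is bounded uniformly in $\epsilon$. They are positive by (4).

**Theorem 3:** Let $\Gamma<\infty$ and $T\ge Cd$, and put $\Lambda=2\log\log_2\frac{8T}{Cd}$. On every observation sequence, the regret of Algorithm 3 against any parameter sequence with at most $C$ segments satisfies the following.

(a) If all parameters belong to $S$, then

$$\begin{aligned}R_T&\le\Psi(T,C)+C\log V+6Cd+\Lambda\\&\le\Psi(T,C)+C\lceil d/2\rceil\log\Gamma+13Cd+\Lambda.\end{aligned}\tag{7}$$

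(b) If all parameters belong to a compact set $Q\subset\operatorname{int}\Theta$, then

$$R_T\le\Big(\frac{Cd}2+C-1\Big)\log\frac TC+C(c_Q+3)+\Lambda.\tag{8}$$

If $T$ and $C$ are known, running the algorithm with a single value of $j$ removes $\Lambda$ from both bounds.

Compared with (1), the coefficient $2+D/H$ becomes $d+1$ in (7) and $d/2+1$ in (8). The term $\Lambda$ is paid once, regardless of the number of segments.

*Proof of Theorem 3:* The total weight starts at one and is multiplied by $\hat f_t(x_t)$ in round $t$. Unrolling the updates gives

$$\prod_{t=1}^T\hat f_t(x_t)=\sum_{j\ge1}\frac1{j(j+1)}\sum_{k\ge1}\ \sum_{I_1,\dots,I_k}\delta_j^{k-1}(1-\delta_j)^{T-k}\prod_{i=1}^km_{\epsilon_j}(x_{I_i}),\tag{9}$$

where the last sum runs over partitions of $\{1,\dots,T\}$ into $k$ consecutive nonempty intervals.

By splitting segments if necessary, we may assume that the comparator has exactly $C$ segments $I_1,\dots,I_C$. Denote their lengths by $t_i$ and their parameters by $\alpha^i$. Choose $j\ge1$ with

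$$\frac{2T}{Cd}\le2^j<\frac{4T}{Cd}.$$

Then $2T\epsilon_j\le Cd$, $2T\delta_j\le C$, $1/\delta_j\le4T/C$ and $\log(j(j+1))\le\Lambda$.

Keep only this $j$ and this partition in (9). Since $-\log(1-\delta)\le2\delta$ for $\delta\le1/2$,

$$R_T\le\Lambda+(C-1)\log\frac{4T}C+C+\sum_{i=1}^C\log\frac{\prod_{t\in I_i}f_{\alpha^i}(x_t)}{m_{\epsilon_j}(x_{I_i})}.\tag{10}$$

For (a), Theorem 2 bounds the last sum by $C\log(2V)+Cd\log\frac{4T}{Cd}+Cd$. The terms in excess of $\Psi+C\log V+\Lambda$ total at most $(2+5\log2)Cd<6Cd$. The second line of (7) follows from (5).

For (b), substitute (6) into (10), and use $\sum_i\log t_i\le C\log(T/C)$ and $1+\log4<3$.

If all initial weight is placed on the chosen $j$, the term $\Lambda$ does not arise. ■

*Remark 2:* The bound (1) depends on the data and can be smaller on particular sequences. Averaging our joint density with that of [1] preserves both guarantees at an additional cost of $\log 2$.

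## VI. Minimax Lower Bounds

We now show that both parts of Theorem 3 are sharp. A family is *minimal* if $\mathcal T$ does not lie $\nu$-almost everywhere in one affine hyperplane.

**Theorem 4:** Let $d\ge1$.

(a) For every $G\ge3$, $C\ge1$ and $T\ge2Cd$, there is a $d$-dimensional exponential family with compact convex $S$ and $\Gamma\le G$ such that

$$R^*_{T,C}\ge\Psi(T,C)+C\lfloor d/2\rfloor\log G-16Cd.$$

(b) There is one $d$-dimensional exponential family, with $S$ a cube and $\Gamma\le3$, such that for all $C\ge1$ and $T\ge2Cd$,

$$R^*_{T,C}\ge(Cd+C-1)\log\frac TC-2Cd\log\log\Big(\frac TC+1\Big)-c_dC,$$

where $c_d$ depends only on $d$.

(c) For every minimal family and every $S$ with nonempty interior, there is a constant $c$ such that for all $C\ge1$ and $T\ge2C$,

$$R^*_{T,C}\ge\Big(\frac{Cd}2+C-1\Big)\log\frac TC-cC.$$

Thus, for every family in (c) with $\Gamma<\infty$, the coefficient of $\log(T/C)$ lies between $Cd/2+C-1$ and $Cd+C-1$. Both endpoints occur.

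*Proof of Theorem 4:* See Appendix C. ■

**Corollary 1:** Let $G\ge3$ and $T\ge2Cd$. Let $\mathcal R$ be the supremum of $R^*_{T,C}$ over all $d$-dimensional exponential families and feasible sets with $\Gamma\le G$. Then

$$C\lfloor d/2\rfloor\log G-16Cd\ \le\ \mathcal R-\Psi(T,C)\ \le\ C\lceil d/2\rceil\log G+13Cd.$$

In particular, for even $d$,

$$\left|\,\mathcal R-Cd\log\frac{T\sqrt G}{Cd}-(C-1)\log\frac TC\,\right|\le16Cd.$$

*Proof of Corollary 1:* Combine Theorem 4(a) with Theorem 3(a) for known $T$ and $C$. ■

## VII. Conclusion

For an exponential family, finite worst-case regret in one round implies logarithmic regret per segment at every horizon. To first order, each real parameter costs at most $\log(T/C)$, as does each change point, and some families require both costs in full. One sequential estimator attains this bound and recovers Merhav's coefficient for regular parameters. We leave open the gap of $C\log\Gamma$ in odd dimensions and the efficient evaluation of the estimator.

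## Appendix A: Proof of Theorem 1

*Measurability.* For closed $Q\subseteq\mathbb R^d$, let $\rho_Q(\mathbf y)$ be the least norm of a point of $Q\cap\bigcap_l\mathcal K(y_l)$, or $\infty$ if there is none. By compactness of closed balls and lower semicontinuity of $\tilde A$, this is a lower semicontinuous function of the pairs $(z_l,\log u_l)$. We have $\mathcal W=\{\rho_{\mathbb R^d}<\infty\}$. On $\mathcal W$, the point $\theta(\mathbf y)$ lies in $Q$ exactly when $\rho_Q=\rho_{\mathbb R^d}$. Hence $\mathcal W$ and $\theta(\cdot)$ are measurable.

We use Helly's theorem: if finitely many convex sets in $\mathbb R^d$ have empty intersection, then so does some subfamily of at most $d+1$ of them.

**Lemma 1:** Let $n\ge d$ closed convex sets in $\mathbb R^d$ have nonempty intersection, with least-norm point $\theta^*$. Then $\theta^*$ is the least-norm point of the intersection of some $d$ of them.

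*Proof:* If $\theta^*=0$, any $d$ sets will do. Otherwise, add to the collection the open ball of radius $\|\theta^*\|$ about the origin. The intersection becomes empty, and the subfamily supplied by Helly's theorem must contain the ball. Enlarge its remaining members to exactly $d$ of the original sets. Their intersection contains $\theta^*$ and no point of smaller norm. Least-norm points of closed convex sets are unique. ■

*Proof of (4).* Suppose first that $n\ge d$. Take any $u$ in the box $\prod_i(0,f_\alpha(x_i)]$, and put $y_i=(x_i,u_i)$. By (2), every $\mathcal K(y_i)$ contains $\alpha$. Lemma 1 gives a set $J$ of size $d$ such that the subtuple $\mathbf y_J$ belongs to $\mathcal W$ and

$$u_i\le g_{\theta(\mathbf y_J)}(x_i)\qquad\text{for all }i\notin J.$$

These regions, indexed by $J$, cover the box. Bound the volume of the box by the sum of their volumes, integrating first over the $u_i$ with $i\notin J$. This gives

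$$\prod_{i=1}^nf_\alpha(x_i)\le\sum_{|J|=d}\int\mathbb 1_{\mathcal W}(\mathbf y_J)\prod_{i\notin J}g_{\theta(\mathbf y_J)}(x_i)\,du_J.\tag{11}$$

We have $g\le\bar g$, and $\pi_n(J)\ge\epsilon^d(1-\epsilon)^{n-d}$ when $|J|=d$. Comparing (11) with (3) yields

$$\prod_{i=1}^nf_\alpha(x_i)\le V\epsilon^{-d}(1-\epsilon)^{-(n-d)}q_\epsilon(x_{1:n}).$$

This implies (4), since $-\log(1-\epsilon)\le2\epsilon$. If $n<d$, integrate the same inequality for length $d$ over $x_{n+1:d}$.

For (5), let $r=\lceil d/2\rceil=\lfloor(d+1)/2\rfloor$. Given a list of half-spaces, call the set of indices of those containing a point the *pattern* of that point. The next lemma makes the constants in the arguments of [21], [22] explicit.

**Lemma 2:** Any $N\ge d+1$ closed half-spaces in $\mathbb R^{d+1}$ have at most $2^{3d+3-r}\binom Nr$ patterns of size at most $d$.

*Proof:* Choose one point for each such pattern. Enlarge the half-spaces slightly and then perturb them. We can do this so that the chosen points keep their patterns and avoid the bounding hyperplanes, and so that these hyperplanes are in general position.

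The chosen points now lie in distinct cells of the arrangement. Each such cell has a vertex, which is interior to at most $d$ half-spaces. Let $M$ be the number of vertices interior to at most $d$ half-spaces. A vertex touches $2^{d+1}$ cells, so there are at most $2^{d+1}M$ chosen points.

Retain each half-space independently with probability $1/2$, and let $N'$ be the number retained. Let $\Pi$ be the intersection of the closures of their complements. Each of the $M$ vertices is a vertex of $\Pi$ with probability at least $2^{-(d+1)}2^{-d}$.

Choose a linear functional that is nonconstant on every edge of $\Pi$, including the unbounded edges. Exactly $d+1$ edges leave each vertex of $\Pi$, and some $d+1-r$ of them all ascend or all descend. These edges span a face cut out by $r$ hyperplanes. On that face, the vertex is the unique minimizer or the unique maximizer of the functional. Thus $\Pi$ has at most $2\binom{N'}r$ vertices.

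Taking expectations gives $2^{-2d-1}M\le2^{1-r}\binom Nr$, which proves the lemma. ■

*Proof of (5).* We already have $V\le\Gamma^d$, which also gives the second bound when $\Gamma<2$. Assume $\Gamma\ge2$. Draw $N=\lceil d\Gamma\rceil\ge d+1$ independent marked samples from $\mu/\Gamma$. Associate with $y=(x,u)$ the half-space

$$\{(\theta,a)\in\mathbb R^{d+1}:\langle\theta,z\rangle+a\le-\log u\}.$$

When $\tilde A(\theta)$ is finite, this half-space contains $(\theta,\tilde A(\theta))$ exactly when $\theta\in\mathcal K(y)$.

Fix an index set $J$ of size $d$. With probability $V/\Gamma^d$, we have $\mathbf y_J\in\mathcal W$. Condition on such a tuple. By (2), each other sample independently satisfies $\theta(\mathbf y_J)\notin\mathcal K(y_i)$ with probability at least $1-1/\Gamma$. If all of them do, then $J$ is a pattern. Lemma 2 therefore gives

$$\binom Nd\frac V{\Gamma^d}\Big(1-\frac1\Gamma\Big)^{N-d}\le2^{3d+3-r}\binom Nr.$$

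Here $\binom Nd\ge\Gamma^d$ and $(1-1/\Gamma)^{N-d}\ge(1-1/\Gamma)^{d\Gamma}\ge4^{-d}$. Also $N\le3r\Gamma$, so $\binom Nr\le(3e\Gamma)^r$. Since $r\le d$,

$$V\le2^{5d+3}(3e/2)^r\,\Gamma^r\le e^{7d}\,\Gamma^r.\qquad■$$

## Appendix B: Proof of Theorem 2

The first claim follows from $m_\epsilon\ge q_\epsilon/2$.

For the second, choose $\rho>0$ such that the closed $\rho$-neighborhood of $Q$ lies in $\operatorname{int}\Theta$. On this compact neighborhood, $\varphi\ge\varphi_0>0$ and $\nabla^2A\preceq\kappa I$ for some constants $\varphi_0,\kappa$.

Restrict the integral defining $b$ to the ball $B$ of radius $\rho/\sqrt n$ about $\alpha$. Apply Jensen's inequality with the uniform distribution on $B$. All terms linear in $\theta-\alpha$ average to zero, whatever the observations. Hence

$$\log b(x_{1:n})\ge\log(\varphi_0\operatorname{vol}B)+\sum_{i=1}^n\log f_\alpha(x_i)-\frac{\kappa\rho^2}2.$$

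The volume of $B$ is a constant multiple of $n^{-d/2}$, and $m_\epsilon\ge b/2$. This proves (6). ■

## Appendix C: Proof of Theorem 4

Throughout, $n=\lfloor T/(2C)\rfloor$, so $n\ge T/(4C)$.

**Lemma 3:** Let $S_0,S_1\subseteq S$ be finite sets with at least $M$ elements each, and let $a,\gamma>0$. Suppose that:

1. For each $i\in\{0,1\}$, there are pairwise disjoint events $E_\alpha\subseteq\mathcal X^n$, $\alpha\in S_i$, with $P_\alpha^n(E_\alpha)\ge a$.
2. For all $\alpha\in S_0$ and $\beta\in S_1$, some event $B$ satisfies $|P_\alpha(B)-P_\beta(B)|\ge2\gamma$.

Then $R^*_{T,C}\ge C\log(Ma)+(C-1)\log(n\gamma^2)$.

*Proof:* We first recall a ballot-type estimate. Consider a random walk with bounded i.i.d. steps that are at most $1$ and have mean at least $\gamma$. Let $p_l$ be the probability that its first $l$ partial sums are all positive. By time reversal, $p_l$ is also the probability of a strict new maximum at time $l$. Each new maximum exceeds the previous one by at most $1$, so $\gamma k\le p_1+\dots+p_k$ for every $k$. Since $p_l$ is nonincreasing, $p_l\ge\gamma$ for every $l$.

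Divide the first $(2C-1)n$ rounds into blocks of length $n$. Call the odd blocks *cores* and the even blocks *windows*. A comparator $\omega$ uses a parameter $\alpha^i\in S_{i\bmod2}$ on core $i$. It switches to $\alpha^{i+1}$ after $s_i\in\{0,\dots,n\}$ rounds of window $i$. The last parameter continues to time $T$.

For each ordered pair $(\alpha^i,\alpha^{i+1})$, fix an event $B$ with $P_{\alpha^i}(B)-P_{\alpha^{i+1}}(B)\ge2\gamma$, taking a complement if necessary. Let $\bar p$ be the average of these two probabilities. Define $E_\omega$ by two requirements:

- For every $i$, core $i$ lies in $E_{\alpha^i}$.
- For every $i<C$, the partial sums of $\mathbb 1_B(x_t)-\bar p$ over window $i$, including the empty sum, have their unique maximum at $s_i$.

Apply the ballot estimate backward from $s_i$ to the steps $\mathbb 1_B-\bar p$, and forward from $s_i$ to the steps $\bar p-\mathbb 1_B$. Each window requirement has probability at least $\gamma^2$ under $\omega$. Independence gives $P_\omega(E_\omega)\ge a^C\gamma^{2(C-1)}$.

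The events $E_\omega$ are disjoint, because the cores determine the parameters and the windows then determine the switches. If a joint density $p$ has worst-case regret $R$, then

$$e^R\ge\sum_\omega e^R\int_{E_\omega}p\,d\nu^T\ge\sum_\omega P_\omega(E_\omega)\ge(Ma)^C(n\gamma^2)^{C-1}.\qquad■$$

*The families for (a) and (b).* Let $S=\{\alpha:h_j(\alpha)\ge0,\ 1\le j\le N\}$ be a simple $d$-dimensional polytope with $N\ge2$ facets and an even number $2L$ of vertices. The functions $h_j$ are affine. Let $J(v)$ index the $d$ facets containing the vertex $v$.

After multiplying all $h_j$ by a large constant, the following holds for every vertex $v$. Any point with $h_j\in[0,1]$ for all $j\in J(v)$ has $h_j\ge N$ for all $j\notin J(v)$.

Take weights $w_1\ge w_2\ge\dots\ge0$ with $\sum_kw_k\le1/d$. The alphabet consists of a symbol $0$ and the pairs $(j,k)$ with $1\le j\le N$ and $w_k>0$. Define

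$$P_\alpha(0)=\frac1{Z(\alpha)},\qquad P_\alpha(j,k)=\frac{w_k\exp(-2^kh_j(\alpha))}{Z(\alpha)},$$

where $Z$ normalizes. This is an exponential family with $\mathcal T(0)=0$ and $\mathcal T(j,k)=2^k\nabla h_j$. On $S$, we have $1\le Z<\infty$ and $h_j\ge0$. Hence

$$\Gamma\le1+N/d.\tag{12}$$

Fix an integer $K\ge1$ with $w_{2K}>0$. For a vertex $v$ and integers $k_j\in\{K+1,\dots,2K\}$, $j\in J(v)$, let $\alpha(v,\mathbf k)\in S$ be the point with $h_j=2^{-k_j}$ for $j\in J(v)$. We use the estimate

$$N\sum_{l\ge1}e^{-2^lN}\le\sum_{l\ge1}e^{-2^l}<\frac16.\tag{13}$$

It shows that $Z\le1+1+1/6<3$ at each of these points.

Call the $d$ symbols $(j,k_j)$ *targets*. Call $(j,k)$ *forbidden* if $j\in J(v)$ and $k>k_j$, or if $j\notin J(v)$ and $k>K$. Under $\alpha(v,\mathbf k)$, each target has probability between $w_{2K}/9$ and $w_K/e$. By (13), the forbidden symbols have total probability at most $(d+1)w_K/6\le dw_K/3$. Targets and forbidden symbols together thus have probability $s\le\frac34dw_K\le\frac34$. It follows that $1-s\ge e^{-2s}\ge e^{-2dw_K}$.

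Let $E_{\alpha(v,\mathbf k)}$ be the event that, in $n$ observations, every target occurs exactly once and no forbidden symbol occurs. On this event, $J(v)$ is the set of $j$ observed with some $k>K$, and $k_j$ is the largest such $k$. The events are therefore disjoint. Since $n\ge d$, we have $n(n-1)\cdots(n-d+1)\ge(n/e)^d$. Condition 1 of Lemma 3 holds with

$$a=\Big(\frac{nw_{2K}}{9e}\Big)^de^{-2ndw_K}.$$

For distinct vertices $v,v'$, choose $j\in J(v)\setminus J(v')$. Put $B=\{(j,k):k\le K\}$ and $\sigma=w_1+\dots+w_K$. The probability of $B$ is at least $\sigma/(3e)$ under any $\alpha(v,\mathbf k)$, and at most $\sigma e^{-4}$ under any $\alpha(v',\mathbf k')$. The difference is at least $\sigma/10$.

Split the vertices into two halves, and let $S_0,S_1$ consist of the corresponding points. Lemma 3 with $M=LK^d$ and $\gamma=\sigma/20$ gives

$$R^*_{T,C}\ge C\log L+Cd\log\frac{nKw_{2K}}{9e}-2Cdnw_K+(C-1)\log\frac{n\sigma^2}{400}.\tag{14}$$

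*Proof of (a).* Let $\ell=\lfloor G-1\rfloor\ge2$, so that $2\ell\ge G$. Take $S$ to be a product of $\lfloor d/2\rfloor$ convex polygons with $2\ell$ sides, with one further interval factor if $d$ is odd. Then $N\le d\ell$, so (12) gives $\Gamma\le G$. Also $2L\ge G^{\lfloor d/2\rfloor}$.

Choose $K=\lceil n/d\rceil$. Set $w_k=1/(2dK)$ for $k\le2K$, and $w_k=0$ otherwise. Then $Kw_{2K}=\sigma=1/(2d)$ and $nw_K\le1/2$. Using $n\ge T/(4C)$ in (14),

$$R^*_{T,C}\ge\Psi(T,C)+C\lfloor d/2\rfloor\log G-C\big[\log2+d\log(72e^2)+\log(6400d^2)\big].$$

The bracket is at most $(0.7+6.3+8.8)d<16d$.

*Proof of (b).* Take $S$ to be a cube, so $N=2d$ and $\Gamma\le3$. Set

$$w_k=\frac1{4dk\log^2(k+1)}.$$

These weights are admissible, because

$$\sum_{k\ge1}\frac1{k\log^2(k+1)}\le\frac1{\log^22}+\frac1{2\log^23}+\int_2^\infty\frac{dx}{x\log^2x}<4.$$

The family does not depend on $T$ or $C$. Apply (14) with $K=n$. Then $Kw_{2K}=1/(8d\log^2(2n+1))$, $nw_K\le1/d$ and $\sigma\ge w_1$. The claim follows from $T/(4C)\le n\le T/(2C)$.

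*Proof of (c).* Choose a closed cube in $\operatorname{int}S$. By minimality, $\kappa_0I\preceq\nabla^2A\preceq\kappa_1I$ on this cube for some positive $\kappa_0,\kappa_1$. Since $\mathbb E_\alpha z=-\nabla A(\alpha)$, any two points of the cube satisfy

$$\|\mathbb E_\alpha z-\mathbb E_\beta z\|\ge\kappa_0\|\alpha-\beta\|.$$

The map $\alpha\mapsto P_\alpha$ is therefore injective there. It is also continuous in total variation, by Scheffé's lemma. Hence two sufficiently small subcubes with distinct centers satisfy condition 2 of Lemma 3 with a fixed $\gamma>0$.

Put $\Delta=\sqrt{2d\kappa_1/n}$, and let $S_0,S_1$ be grids of spacing $3\Delta/\kappa_0$ in these subcubes. Each has at least $c'n^{d/2}$ points, for a constant $c'>0$. Let $E_\alpha$ be the event that the average of the $n$ sufficient statistics lies within $\Delta$ of $\mathbb E_\alpha z$. These events are disjoint within each grid. By Chebyshev's inequality, $P^n_\alpha(E_\alpha)\ge1/2$. Lemma 3 completes the proof. ■
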